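# Convergence and Latency Bounds for Client Selection in Nonsmooth Weakly Convex Federated Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—Client selection determines both how fast federated learning converges and how long each round waits for stragglers. Chen et al. stated a convergence bound for smooth losses under arbitrary selection probabilities and used it to reduce training latency. In this paper, we replace smoothness by weak convexity, keep their bounded second moments, and prove a stronger bound for a new algorithm with known problem parameters. For fixed positive probabilities, $I$ local steps and $T$ rounds, the expected squared Moreau gradient is $\mathcal O((IT)^{-1/2}+T^{-2/3})$, in place of $\mathcal O(T^{-1/2})$. We then prove two lower bounds in high dimension, assuming that no client carries more than half of the total gradient weight and that the initial gap is not too large. First, our bound is minimax optimal up to a universal constant for all selection probabilities, cohort sizes and numbers of local steps. Second, for synchronous rounds and fixed client latencies, an explicit tiered selection rule attains the optimal error for a given expected latency, up to a universal constant, among all adaptive rules.**

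***Index Terms*—Federated learning, client selection, weak convexity, lower bounds, latency heterogeneity.**

## I. Introduction

Edge devices that train a shared model differ in their data and in their response times. A server can contact only a few of them per round, and it must wait for the slowest one that it contacts. The selection rule therefore affects both the number of rounds and their duration.

FedAvg [2] selects clients uniformly, while later rules use update norms [3] or system delays [4]. Chen, Zhou, Zhang, Sun and Poor [1] consider $M$ independent draws from an arbitrary distribution $\mathbf p$. For $L$-smooth losses with data weights $d_i$, gradient second moments at most $G_i^2$, initial gap $\Gamma$, and $I$ local steps of size $\gamma\le 1/(LI)$, their main theorem states

$$\min_t\mathbb E\|\nabla f(x_t)\|^2\le\frac{2\Gamma}{T\gamma I}+\frac{(I-1)(2I-1)L^2\gamma^2}{6}\sum_i d_iG_i^2+\frac{LI\gamma}{M}\sum_i\frac{d_i^2G_i^2}{p_i}.\tag{1}$$

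After tuning, this bound is of order $T^{-1/2}$ however large $I$ is. Smooth problems admit better guarantees through control variates [5], and optimal running times are known for them in a parallel computation model [6]. These results do not cover nonsmooth losses, such as a hinge or absolute loss composed with a smooth model.

A standard class for such problems is that of weakly convex functions. Let $\epsilon$ be the target for the squared gradient of the Moreau envelope. The subgradient method needs $\mathcal O(\epsilon^{-2})$ steps [7], and the bound for FedProx is $\mathcal O(\epsilon^{-2})$ rounds even with exact local solves [8]. Smoothing improves the exponent when more than subgradients is available. Drusvyatskiy and Paquette [9] obtain a leading term $\tilde{\mathcal O}(\sqrt N\epsilon^{-3/2})$ for sums of $N$ convex–smooth compositions. Deng and Gao [10] obtain $\mathcal O(\epsilon^{-3/2}+\epsilon^{-2}/M)$ iterations from minibatches of smoothed gradients. Convex counterparts appear in [11], [12].

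On the side of lower bounds, Li and Pan [13] show that $\epsilon^{-2}$ is optimal for deterministic methods on a single weakly convex function. Liu [14] extends this to randomized parallel methods and larger initial gaps. These works do not determine the effect of nonuniform selection, a finite local budget, or stragglers. Our contributions are the following.

1) We prove a convergence bound for weakly convex losses with bounded second moments and arbitrary selection probabilities. For smooth losses and $I\ge2$, it is at most a universal constant times (1), and its sampling term is smaller by a factor of up to $I$.
2) We prove a matching lower bound for each selection distribution, with no logarithmic gap. It holds for all randomized algorithms in high dimension, provided that no client dominates and the initial gap is moderate; see (8).
3) Under the same conditions, with synchronous rounds and fixed latencies, we determine the optimal error for a given expected latency over all algorithms and adaptive selection rules. We also show that independent selection can lose a factor of order $M$ in latency.

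Section II gives the model, Section III the results, and Section IV an example. Section V concludes. The main proofs are in the appendices.

## II. System Model

### A. Federated Learning

The objective is $f=\sum_{i=1}^Nd_iF_i$ on a Euclidean space, where $d_i>0$ and $\sum_id_i=1$. The positive constants below are known to the server.

**Assumption 1.** *The initial point satisfies $f(x_0)-\inf f\le\Gamma$.*

**Assumption 2.** *Each $F_i$ is $\rho$-weakly convex, that is, $F_i+\frac\rho2\|\cdot\|^2$ is convex.*

Thus $u\in\partial F_i(x)$ means that $F_i(y)\ge F_i(x)+\langle u,y-x\rangle-\frac\rho2\|y-x\|^2$ for all $y$.

**Assumption 3.** *A query of client $i$ at $x$ returns, using fresh randomness, a vector with mean in $\partial F_i(x)$ and second moment at most $G_i^2$.*

In particular, $F_i$ is $G_i$-Lipschitz. The assumptions of [1] imply ours with $\rho=L$. We write

$$a_i=d_iG_i,\qquad a(S)=\sum_{i\in S}a_i,\qquad \bar G=\sum_ia_i.$$

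Following [7], stationarity is measured by the norm of the Moreau gradient,

$$\mathcal S(x)=2\rho\|x-\operatorname{prox}(x)\|,\qquad \operatorname{prox}(x)=\arg\min_y\{f(y)+\rho\|y-x\|^2\}.$$

Since $2\rho(x-\operatorname{prox}(x))\in\partial f(\operatorname{prox}(x))$, we have $\mathcal S\le\bar G$. If $\nabla f$ is $\rho$-Lipschitz, then $\|\nabla f\|\le\frac32\mathcal S$. Also, $\mathcal S(x_0)^2\le4\rho\Gamma$.

Training proceeds in synchronous rounds. A round has at most $M$ participants, with repetitions allowed, and each makes at most $I$ sequential queries. A query may depend on a shared random seed, on everything observed in earlier rounds, and on that participant's earlier answers in the current round. Messages are unrestricted.

### B. Latency Model

Client $i$ has a fixed, known response time $\delta_i>0$. As in [1], a round with participants $\mathcal M^t$ lasts $\max_{i\in\mathcal M^t}\delta_i$, and these durations add.

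### C. Client Selection Model

Partition the clients into groups $\mathcal N_k$, fix a distribution $\mathbf p$, and let $P_k=\sum_{i\in\mathcal N_k}p_i$. Under *grouped selection*, each round independently draws one group $k$ with probability $P_k$. It then draws $M$ members independently with probabilities $p_i/P_k$. A single group gives the rule of [1]. Grouping clients by latency was proposed in TiFL [15].

An *adaptive rule* may choose the participants as any function of the seed and the past.

### D. Problem Formulation

The *error* of an algorithm with output $\hat x$ is the supremum of $\mathbb E\,\mathcal S(\hat x)^2$ over all dimensions, losses and oracles satisfying Assumptions 1–3. We consider two problems.

- **(P1)** Minimize the error in $T$ rounds of a given grouped selection rule.
- **(P2)** Minimize the error over all algorithms and adaptive rules whose expected total latency is at most $\Delta$ on every instance.

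The symbols $\lesssim$, $\gtrsim$, $\asymp$ and, from here on, $\mathcal O$ hide only universal constants.

## III. Training Scheduling with Grouped Client Selection

### A. Training Algorithm

Fix a stage length $K$ and a set $D$ of ignored clients that contains every $i$ with $p_i=0$. Let $A_k=a(\mathcal N_k\setminus D)$ and

$$H=\frac1{500\rho},\qquad \mu=\frac2H,\qquad \eta=\frac{2H}{K(K+1)},\qquad \eta_t=\eta t.$$

For $i\in\mathcal N_k\setminus D$, let $n_i=KMp_i$ and

$$\theta_i=\min\Big\{1,\frac1{n_i}\Big\},\quad \vartheta_k=\min\Big\{1,\frac1{KP_k}\Big\},\quad \beta_i=\frac{48H\vartheta_k^2A_k}{A_k+G_i},\quad \lambda_i=2\beta_i+18Hd_i\theta_i.$$

**Algorithm 1: One stage from a starting point $\bar x$**

Initialize $z=w_i=\bar x$, $v_i=0$, $h_k=0$ and $\ell_k=0$. For $t=1,\dots,K$:

1. Set $x_t=(z-\eta_t\sum_kh_k+\mu\eta_t\bar x)/(1+\mu\eta_t)$.
2. Draw the group $k$ and the participants $i_1,\dots,i_M$.
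3. For every $i\in\mathcal N_k\setminus D$, put $m=\beta_i\ell_k/\lambda_i$ and $w_i\leftarrow(mw_i+x_t+\lambda_iv_i)/(1+m)$. Then set $\ell_k\leftarrow\min\{\ell_k+1,P_kt\}$.
4. Each participant $i_l\notin D$ independently computes $(\tilde u_l,\hat u_l)=\textbf{ClientUpdate}(w_{i_l},\lambda_{i_l})$.
5. Compute
$$h^+=\sum_{i\in\mathcal N_k\setminus D}d_iv_i+\sum_{l:\,i_l\notin D}\frac{P_kd_{i_l}}{Mp_{i_l}}(\tilde u_l-v_{i_l}).$$
Set $z\leftarrow x_t-\eta_t(h^+-h_k)/P_k$, and then $h_k\leftarrow h^+$.
6. For each participating $i\notin D$, set $v_i\leftarrow\hat u_l$, where $l$ is its first draw.

Return $\bar x^+=\sum_t\eta_tx_t/H$.

**ClientUpdate**$(w,\lambda)$: Set $u_0=0$. For $j=1,\dots,I$, query $y_j=w-\lambda u_{j-1}$ to obtain $g_j$, and set $u_j=u_{j-1}+\frac2{j+1}(g_j-u_{j-1})$. Return $\tilde u=u_I$ and $\hat u=\sum_j\alpha_ju_{j-1}$, where $\alpha_j=\frac{2j}{I(I+1)}$.

We run $\lfloor T/K\rfloor$ consecutive stages from $x_0$ and output a uniformly random one of their starting points. If $K>T$, we output $x_0$. All persistent state is kept at the server.

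The ingredients have precedents. The stages are inexact proximal steps [16]. The server combines optimistic updates [17] with stored dual vectors [18], [19]. Averaging query points and adding an anchor follow [20], [21]. The local routine is the subgradient method in its conditional gradient form [22].

### B. Convergence Analysis

Define the nonincreasing function

$$\varphi_I(n)=\begin{cases}1/n,&n\le1,\\ 1/n^2,&1\le n\le I,\\ 1/(nI),&n\ge I,\end{cases}\tag{2}$$

with the conventions $\varphi_I(0)=\infty$ and $0\cdot\infty=0$. Let

$$\mathcal E_D(K)=a(D)^2+\sum_kA_k^2\,\varphi_I(KP_k)+\sum_{i\notin D}a_i^2\,\varphi_I(KMp_i),\qquad \mathcal E(K)=\min_D\mathcal E_D(K).\tag{3}$$

**Theorem 1.** *Let Assumptions 1–3 hold. For every grouped selection rule and all $M,I,K,T\ge1$, the algorithm satisfies*

$$\mathbb E\,\mathcal S(\hat x)^2\lesssim\frac{\rho\Gamma K}{T}+\mathcal E_D(K).\tag{4}$$

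*If every $\nabla F_i$ is $\rho$-Lipschitz, then $\varphi_I$ may be replaced by $\varphi_\infty$ in the sum over groups.*

The proof shows that each client supplies two nonnegative quadratic terms. One absorbs the variance of sampling within its group, and the other absorbs the change in the group's gradient between visits. Each stage then halves the squared distance to a proximal point, up to the error (3). The details are in Appendix A.

**Corollary 1.** *Suppose also that the losses are $L$-smooth, there is one group, and all $p_i>0$. For $\gamma\le1/(LI)$, the choices $\rho=L$, $D=\emptyset$ and $K=\lceil1/(LI\gamma)\rceil$ give*

$$\mathbb E\|\nabla f(\hat x)\|^2\lesssim\frac{\Gamma}{T\gamma I}+L^2\gamma^2I^2\bar G^2+\frac{LI\gamma}M\sum_i\frac{d_i^2G_i^2}{p_i}\max\Big\{\frac1I,\min\Big\{1,\frac{LI\gamma}{Mp_i}\Big\}\Big\}.\tag{5}$$

This follows by substitution in (4). Since $\bar G^2\le\sum_id_iG_i^2$, for $I\ge2$ each term is at most a constant times its counterpart in (1).

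**Remark 1.** *We use (1) only as a benchmark. The algorithm printed in [1] reweights whole models rather than their increments, and (1) can fail for that rule. Take $M=I=1$, $\mathbf d=(\frac12,\frac12)$, $\mathbf p=(\frac14,\frac34)$, $x_0=0$, and $F_1'=F_2'=\max\{-1,\min\{1,x-10\}\}$. A local model $y$ is aggregated to $2y$ or $2y/3$, and these cannot both lie in $(9,11)$. Hence $\mathbb E|f'(x_t)|^2\ge\frac14$ for all $t$, while the right side of (1) tends to zero for $\gamma=T^{-1/2}$.*

**Corollary 2.** *Under Assumptions 1–3, with one group and all $p_i>0$, let $V_r=\bar G^2+\sum_ia_i^2/(Mp_i)^r$. A suitable $K$ gives*

$$\mathbb E\,\mathcal S(\hat x)^2\lesssim\sqrt{\frac{\rho\Gamma V_1}{IT}}+\Big(\frac{\rho\Gamma\sqrt{V_2}}{T}\Big)^{2/3}+\frac{\rho\Gamma}T.\tag{6}$$

Indeed, $\mathcal E_\emptyset(K)\le V_1/(IK)+V_2/K^2$. Take $K$ to be the ceiling of the larger of $(TV_1/(I\rho\Gamma))^{1/2}$ and $(TV_2/(\rho\Gamma))^{1/3}$.

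**Remark 2.** *The norm selection $p_i\propto a_i$ of [1] minimizes $V_1$. For large $I$ the relevant quantity is $V_2$, which is minimized by $p_i\propto a_i^{2/3}$.*

### C. Solution to P1

By Theorem 1, or by returning $x_0$, we can achieve error $\mathcal O(R(T))$, where

$$R(T)=\min\Big\{\rho\Gamma,\ \inf_{K\in\mathbb Z^+}\Big[\frac{\rho\Gamma K}T+\mathcal E(K)\Big]\Big\}.\tag{7}$$

Our lower bounds require

$$\max_ia_i\le\bar G/2,\qquad \rho\Gamma\le\min_iG_i^2.\tag{8}$$

The second condition is the analogue of the range treated in [13].

**Theorem 2.** *Suppose that (8) holds. For every grouped selection rule and all $M,I,T\ge1$, every randomized algorithm has error $\gtrsim R(T)$. This remains true if queries return exact function values and subgradients. Hence the value of (P1) is $\asymp R(T)$.*

The proof is in Appendix B.

### D. Solution to P2

Group the clients into tiers $\mathcal N_k=\{i:2^{k-1}<\delta_i\le2^k\}$, $k\in\mathbb Z$. Given a time budget $\Theta>0$ per stage, retain the nonempty tiers with $2^k\le\Theta$, and let $D_\Theta$ contain all other clients.

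A *unit* $u$ is either a retained tier, with price $\tau_u=2^k$, or a single client in such a tier, with price $\tau_u=2^k/M$. The two kinds are counted separately. Define

$$\nu(x)=\min\{x,\max\{x^{2/3},x/\sqrt I\}\},\qquad n_u=\nu\Big(\frac{a(u)}{s\sqrt{\tau_u}}\Big),\tag{9}$$

where $s>0$ is the unique solution of $\sum_u\tau_un_u=\Theta$. If there is no unit, set $s=0$. Put

$$\mathcal E^*(\Theta)=a(D_\Theta)^2+s^2\Theta.$$

Our schedule ignores $D_\Theta$ and uses, on the retained tiers,

$$K_k=n_{\mathcal N_k}+\frac1M\sum_{i\in\mathcal N_k}n_{\{i\}},\quad K=\Big\lceil\sum_kK_k\Big\rceil,\quad P_k=\frac{K_k}{\sum_{k'}K_{k'}},\quad p_i=\frac{P_k\,n_{\{i\}}}{\sum_{j\in\mathcal N_k}n_{\{j\}}}.\tag{10}$$

**Theorem 3.** *For all fixed latencies, all $M,I\ge1$ and all $\Delta>0$, the value of (P2) is at most a universal constant times*

$$R^*(\Delta)=\min\Big\{\rho\Gamma,\ \inf_{\Theta>0}\Big[\frac{\rho\Gamma\Theta}\Delta+\mathcal E^*(\Theta)\Big]\Big\}.\tag{11}$$

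*This is attained by Algorithm 1 with the schedule (10), or by returning $x_0$. If (8) holds, the value of (P2) is $\asymp R^*(\Delta)$.*

**Corollary 3.** *Suppose that (8) holds, and define*

$$Z_1=\Big(\sum_ia_i\sqrt{\delta_i}\Big)^2,\qquad Z_2=\Big(\sum_k\big(2^ka(\mathcal N_k)\big)^{2/3}\Big)^{3/2}+\frac1M\Big(\sum_i(a_i\delta_i)^{2/3}\Big)^{3/2}.$$

*For all $\Delta$ above a threshold that does not depend on $I$, the value of (P2) is*

$$\asymp\sqrt{\frac{\rho\Gamma Z_1}{I\Delta}}+\Big(\frac{\rho\Gamma Z_2}{\Delta}\Big)^{2/3}.\tag{12}$$

Both statements are proved in Appendix C.

## IV. An Analytical Example

Let $M\ge2$. Take two fast clients with $a_i=\delta_i=1$, and $M^2$ slow clients with $a_i=M^{-3}$ and $\delta_i=M$. Let all $G_i=\bar G$ and $\rho\Gamma=1$, so that (8) holds. Here $Z_1,Z_2\asymp1$. For sufficiently small $\epsilon$ and $I\ge\epsilon^{-1/2}$, Corollary 3 gives error $\epsilon$ with expected latency $\mathcal O(\epsilon^{-3/2})$.

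Now consider any algorithm that reaches error $\epsilon$ in $T$ rounds of independent selection from any $\mathbf p$. Let $P$ be the total probability of the slow clients. Theorem 2 gives a $K$ with $K/T+\mathcal E(K)\lesssim\epsilon$. For small $\epsilon$, this forces $D=\emptyset$ and $KMp_i\ge1$ for all $i$. Jensen's inequality over the slow clients then yields

$$\mathcal E(K)\ge K^{-2}+(KMP)^{-2}.$$

A round contains a slow client with probability $\gtrsim\min\{1,MP\}$. The expected latency is therefore

$$\gtrsim TM\min\{1,MP\}\gtrsim\frac M\epsilon\min\{K,KMP\}\gtrsim M\epsilon^{-3/2}.$$

Independent selection thus loses a factor of order $M$ here, whatever probabilities and algorithm are used.

## V. Conclusion

We have strengthened the convergence bound of [1] and extended it to nonsmooth weakly convex losses. Under (8) and in high dimension, the new bound is optimal for each grouped selection rule. It also solves the synchronous latency problem with fixed response times up to a universal constant.

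We do not claim optimality within the smaller class of smooth losses, where faster rates are known [5]. The lower bounds do not cover a dominant client or a large initial gap. The numerical constants have not been optimized, and we report no experiments.

## Appendix A
## Proof of Theorem 1

Fix a stage and condition on $\bar x$. Let $x^*$ minimize $f+\frac\mu2\|\cdot-\bar x\|^2$. Choose $u_i^*\in\partial F_i(x^*)$ with $\sum_id_iu_i^*=\mu(\bar x-x^*)$, and put

$$X=\sum_t\eta_t\mathbb E\|x_t-x^*\|^2.$$

The parameters satisfy

$$\sum_t\eta_t=H,\qquad \eta\le\frac{2H}{K^2},\qquad \rho\lambda_i\le\frac14,\qquad \kappa_i:=\frac{\beta_i}{\lambda_i}\le\frac12.$$

All iterates have finite second moments. Set $\chi=0$ in the smooth case and $\chi=1$ otherwise, and let $\mathcal E_D$ denote the corresponding version of (3). We drop client and group indices when they are fixed.

### A. Lemma 1 & Proof

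Let $\Phi(w)=\min_y\{F(y)+\|y-w\|^2/(2\lambda)\}$. Since $\rho\lambda<1$, this function is continuously differentiable. Moreover, $u=\nabla\Phi(w)$ if and only if $u\in\partial F(w-\lambda u)$, and then $\Phi(w)=F(w-\lambda u)+\frac\lambda2\|u\|^2$. Put $e_\chi=8\lambda G^2(\chi/I+\rho\lambda)$.

**Lemma 1.** *Let $(\tilde u,\hat u)=\mathbf{ClientUpdate}(w,\lambda)$ and $\bar u=\mathbb E\tilde u$. For every $w'$, with $u'=\nabla\Phi(w')$,*

$$\Phi(w')\ge\Phi(w)+\langle\bar u,w'-w\rangle+\tfrac\lambda2\|\bar u-u'\|^2-\rho\|w'-w\|^2-e_\chi,\tag{13}$$

$$\Phi(w)\ge\Phi(w')+\langle u',w-w'\rangle+\tfrac\lambda2\mathbb E\|\hat u-u'\|^2-\rho\|w'-w\|^2-e_1.\tag{14}$$

*Also, $\frac\lambda2\mathbb E\|\tilde u-\bar u\|^2\le e_1$, and $\tilde u,\hat u$ have second moments at most $G^2$.*

*Proof.* By convexity, $\mathbb E\|u_j\|^2\le G^2$, which gives the last claim. We have $\tilde u=\sum_j\alpha_jg_j$ and

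$$j(j+1)\|u_j\|^2-(j-1)j\|u_{j-1}\|^2=4j\big[\langle g_j,u_{j-1}\rangle-\tfrac12\|u_{j-1}\|^2\big]+\tfrac{4j}{j+1}\|g_j-u_{j-1}\|^2.$$

Summing over $j$ gives

$$\sum_j\alpha_j\mathbb E\big[\langle g_j,u_{j-1}\rangle-\tfrac12\|u_{j-1}\|^2\big]\ge\tfrac12\mathbb E\|\tilde u\|^2-8G^2/I.\tag{15}$$

Let $\Pi=\sum_j\alpha_j\mathbb E[F(y_j)+\frac\lambda2\|u_{j-1}\|^2]$, so that $\Pi\ge\Phi(w)$. With $y'=w'-\lambda u'$,

$$\tfrac\rho2\mathbb E\|y'-y_j\|^2\le\varrho:=\rho\|w'-w\|^2+4\rho\lambda^2G^2.$$

Average the inequalities $F(y')\ge\mathbb E[F(y_j)+\langle g_j,y'-y_j\rangle]-\varrho$ with weights $\alpha_j$. Using (15) and adding $\frac\lambda2\|u'\|^2$, we get

$$\Phi(w')\ge\Pi+\langle\bar u,w'-w\rangle+\tfrac\lambda2\mathbb E\|\tilde u-u'\|^2-8\lambda G^2/I-\varrho.$$

This proves (13) for $\chi=1$. Taking $w'=w$ gives the variance bound, and also $\Pi\le\Phi(w)+8\lambda G^2/I+4\rho\lambda^2G^2$. The subgradient inequality at $y'$ and Jensen's inequality give

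$$\Pi\ge\Phi(w')+\langle u',w-w'\rangle+\tfrac\lambda2\mathbb E\|\hat u-u'\|^2-\varrho.$$

The two bounds on $\Pi$ prove (14).

In the smooth case, $\|\bar u-\nabla F(w)\|\le\rho\lambda G$, and $\|\nabla\Phi(y)-\nabla F(y)\|\le\rho\lambda G$ for every $y$. Thus $\|\nabla\Phi(y)-\bar u\|\le\rho(\|y-w\|+2\lambda G)$. With $r=\|w'-w\|$, integration along the segment gives

$$\Phi(w')-\Phi(w)-\langle\bar u,w'-w\rangle\ge-\rho\big(\tfrac34r^2+4\lambda^2G^2\big).$$

Since also $\frac\lambda2\|\bar u-u'\|^2\le\rho(\frac14r^2+\lambda^2G^2)$, inequality (13) holds with $\chi=0$. □

### B. Lemma 2 & Proof

A subscript $t$ on a stored variable denotes its value after round $t$. We write $w_t^+,\ell_t^+,h_t^+$ for the values taken if the group is drawn in round $t$. The first two are determined by the past.

Let $\bar u_t$ be the conditional mean of the output $\tilde u$ at $w_t^+$. Let $u_t^\circ$ be its value at the group's most recent draw up to round $t$, or zero if there has been none. Define

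$$\Omega_i=\sum_t\eta_t\mathbb E\Big[\frac{\lambda_i}2\|\bar u_{i,t}-v_{i,t-1}\|^2+\frac{\beta_i\ell_{t-1}}4\|\bar u_{i,t}-u^\circ_{i,t-1}\|^2\Big].$$

We use the following summation by parts three times. If $Y_t=(1-q)Y_{t-1}+qY_t^+$ and $Y_t\ge0$, then

$$\sum_{t=1}^K\eta_t(Y_{t-1}-Y_t^+)=\frac\eta q\sum_{t=1}^Kt(Y_{t-1}-Y_t)\le\frac\eta q\sum_{t=1}^KY_{t-1}.\tag{16}$$

**Lemma 2.** *We have*

$$\sum_{i\notin D}d_i\sum_t\eta_t\mathbb E\langle\bar u_{i,t}-u_i^*,x_t-x^*\rangle\ge\sum_{i\notin D}d_i\Omega_i-8\rho X-\mathcal O(H^2\mathcal E_D).$$

*Proof.* Fix a client and put $m_t=\kappa\ell_{t-1}\le\kappa/\vartheta$. We first show that every nonnegative function $Y$ of at most quadratic growth satisfies

$$\sum_t\eta_t\mathbb E\big[(1+m_t)Y(w_t^+)-m_tY(w_{t-1})\big]\ge(1-2\kappa)\sum_t\eta_t\mathbb EY(w_t^+).\tag{17}$$

Let $\Sigma_t=\mathbb E[\ell_tY(w_t)]$ and $\Sigma_t^+=\mathbb E[\ell_t^+Y(w_t^+)]$. Then $\Sigma_0=0$ and $\Sigma_t=(1-P)\Sigma_{t-1}+P\Sigma_t^+$, so $\sum_t\Sigma_{t-1}\le\sum_t\Sigma_t^+$. By (16) and $\ell_t^+\le Pt$,

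$$\sum_t\eta_t(\Sigma_{t-1}-\Sigma_t^+)\le\sum_t\eta_t\mathbb EY(w_t^+).$$

Since $1+m_t\ge1-\kappa+\kappa\ell_t^+$, inequality (17) follows.

Put $w^*=x^*+\lambda u^*$, so that $\nabla\Phi(w^*)=u^*$. Let $\omega_t=w_t^+-w^*$. Step 3 of the algorithm gives

$$r_t:=\omega_t+m_t(w_t^+-w_{t-1})=x_t-x^*+\lambda(v_{t-1}-u^*).$$

Define

$$B(w)=\Phi(w)-\Phi(w^*)-\langle u^*,w-w^*\rangle+\rho\|w-w^*\|^2+e_1.$$

By (14), $B(w)\ge\frac\lambda2\mathbb E\|\hat u-u^*\|^2\ge0$, where $\hat u$ is computed at $w$. Applying (13) with $w'=w^*$ gives

$$\langle\bar u_t-u^*,\omega_t\rangle\ge B(w_t^+)+\tfrac\lambda2\|\bar u_t-u^*\|^2-2\rho\|\omega_t\|^2-2e_1.$$

If $m_t>0$, the group has been drawn before. In that case (13) with $w=w'=w_{t-1}$ gives $\frac\lambda2\|u_{t-1}^\circ-\nabla\Phi(w_{t-1})\|^2\le e_\chi$. Applying (13) with $w=w_t^+$ and $w'=w_{t-1}$ then yields

$$\langle\bar u_t-u^*,w_t^+-w_{t-1}\rangle\ge B(w_t^+)-B(w_{t-1})+\tfrac\lambda4\|\bar u_t-u_{t-1}^\circ\|^2-2\rho\langle\omega_t,w_t^+-w_{t-1}\rangle-2e_\chi.$$

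Add the first inequality to $m_t$ times the second, and expand $-\lambda\langle\bar u_t-u^*,v_{t-1}-u^*\rangle$ into squares. This gives

$$\begin{aligned}\langle\bar u_t-u^*,x_t-x^*\rangle\ge{}&\tfrac\lambda2\|\bar u_t-v_{t-1}\|^2+\tfrac{\beta\ell_{t-1}}4\|\bar u_t-u_{t-1}^\circ\|^2\\&+(1+m_t)B(w_t^+)-m_tB(w_{t-1})-\tfrac\lambda2\|v_{t-1}-u^*\|^2\\&-2\rho\langle\omega_t,r_t\rangle-2e_1-2m_te_\chi.\end{aligned}\tag{18}$$

We take expectations and sum with weights $\eta_t$. The first line gives $\Omega$.

*Second line.* Let $U_t=\mathbb E\|v_t-u^*\|^2$, and let $U_t^+=\mathbb E\|\hat u-u^*\|^2$ with $\hat u$ computed at $w_t^+$. Both are at most $4G^2$. They satisfy $U_t=(1-q)U_{t-1}+qU_t^+$ with

$$q=P\big(1-(1-p/P)^M\big),\qquad \frac1q\le\frac1P+\frac1{Mp}.$$

By (16) and the trivial bound $4HG^2$,

$$\sum_t\eta_t(U_{t-1}-U_t^+)\le8HG^2\min\Big\{1,\frac1{Kq}\Big\}\le8HG^2(\vartheta+\theta).$$

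By (17), the terms containing $B$ contribute at least $\frac\lambda2\sum_t\eta_tU_t^+-4H\beta G^2$. The second line therefore contributes at least $-4HG^2(\beta+\lambda\vartheta+\lambda\theta)$.

*Third line.* With $Y(w)=\|w-w^*\|^2$,

$$2\langle\omega_t,r_t\rangle\ge\|\omega_t\|^2+(1+m_t)Y(w_t^+)-m_tY(w_{t-1}).$$

Hence (17) gives $\sum_t\eta_t\mathbb E\|\omega_t\|^2\le2\sum_t\eta_t\mathbb E\langle\omega_t,r_t\rangle$. Combining this with $\langle\omega_t,r_t\rangle\le\frac14\|\omega_t\|^2+\|r_t\|^2$, we obtain

$$2\rho\sum_t\eta_t\mathbb E\langle\omega_t,r_t\rangle\le4\rho\sum_t\eta_t\mathbb E\|r_t\|^2\le8\rho X+32H\rho\lambda^2G^2.$$

*Total error.* We have $\rho\lambda\lesssim\vartheta^2+\theta$ and $\rho\beta\lesssim\vartheta^2$. Apart from $8\rho X$, the errors are thus at most a constant times

$$HG^2\Big[\lambda\Big(\frac1I+\vartheta+\theta\Big)+\beta+\frac{\chi\beta}{\vartheta I}\Big]\lesssim H\beta G^2\Big(1+\frac\chi{\vartheta I}\Big)+H^2dG^2\Big(\frac\theta I+\theta^2+\vartheta^2\Big).$$

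Multiply by $d_i$ and sum. Within a group, $\sum_id_i\beta_iG_i^2\le48H\vartheta^2A^2$ and $\sum_ia_i^2\le A^2$. The total is $\mathcal O(H^2\mathcal E_D)$ by (2). □

### C. Lemma 3 & Proof

**Lemma 3.** *We have $\frac12\sum_t\mathbb E\|z_t-x_t\|^2\le\sum_{i\notin D}d_i\Omega_i+\mathcal O(H^2\mathcal E_D)$.*

*Proof.* Groups with $A_k=0$ contribute nothing. Fix any other group, and let $i$ range over its members outside $D$. Put

$$N_t^+=\mathbb E\Big\|h_t^+-\sum_id_i\bar u_{i,t}\Big\|^2,\qquad N_t=\mathbb E\Big\|h_t-\sum_id_iu_{i,t}^\circ\Big\|^2,\qquad \zeta_t=\sum_id_i(\bar u_{i,t}-u^\circ_{i,t-1}).$$

The group's contribution to the left side is

$$\frac1{2P}\sum_t\eta_t^2\mathbb E\|h_t^+-h_{t-1}\|^2\le\frac3{2P}\sum_t\eta_t^2\big(\mathbb E\|\zeta_t\|^2+N_t^++N_{t-1}\big).\tag{19}$$

We have $\|\zeta_t\|\le2A$. Since the $M$ draws are independent,

$$N_t^+\le KP\sum_i\frac{d_i^2}{n_i}\mathbb E\|\tilde u_{i,t}-v_{i,t-1}\|^2\le\bar N:=4KP\sum_i\frac{a_i^2}{n_i}.$$

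Also $N_0=0$ and $N_t=(1-P)N_{t-1}+PN_t^+$, so $N_t\le\bar N$. We will use

$$\sum_i\frac{a_i^2}{n_i}\le A^2+\sum_ia_i^2\varphi_I(n_i).\tag{20}$$

If $KP<1$, then $\sum_t\eta_t^2\le2H^2/K$ bounds (19) by a constant times $H^2(A^2/(KP)+\sum_ia_i^2/n_i)$. This suffices by (20).

Suppose now that $KP\ge1$. The deficit $\iota_t=Pt-\ell_t$ satisfies

$$\iota_t=\big(\iota_{t-1}+P-\mathbf 1[\text{the group is drawn in round }t]\big)_+.$$

Hence $\mathbb E\iota_t^2\le Pt$ and $\mathbb E(Pt-\ell_{t-1})^2\le2Pt$. It follows that $\mathbb P(\ell_{t-1}<Pt/2)\le8/(Pt)$. On these events, the terms with $\zeta_t$ contribute at most $96H^2A^2\vartheta^2$ to (19).

On the complementary events, we use $\sum_id_i/\beta_i\le1/(24H\vartheta^2)\le P^2/(12\eta)$. The Cauchy–Schwarz inequality gives

$$\frac{3\eta_t^2}{2P}\|\zeta_t\|^2\le\eta_t\sum_id_i\frac{\beta_i\ell_{t-1}}4\|\bar u_{i,t}-u_{i,t-1}^\circ\|^2.$$

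This is covered by the second terms of the $\Omega_i$.

For the noise, (16) gives $\sum_t(\eta_t-\eta/P)N_{t-1}\le\sum_t\eta_tN_t^+$. Since $\sum_{t\ge1}(2/P-t)_+\le2/P^2$,

$$\sum_t\eta_tN_{t-1}\le2\sum_t\eta_tN_t^++2\eta\bar N/P^2.$$

Using $\eta_t\le2H/K$, the noise terms in (19) total at most

$$9H\sum_i\frac{d_i^2}{n_i}\sum_t\eta_t\mathbb E\|\tilde u_{i,t}-v_{i,t-1}\|^2+48H^2\vartheta^2\sum_i\frac{a_i^2}{n_i}.$$

The last sum is handled by (20). In the first, a client with $n_i<1$ contributes at most $36H^2a_i^2\varphi_I(n_i)$.

If $n_i\ge1$, then $9Hd_i/n_i\le\lambda_i/2$. By the variance bound in Lemma 1, this client contributes at most the first term of $d_i\Omega_i$ plus $Hd_ie_1$. The quantities $Hd_ie_1$ were summed in the proof of Lemma 2. □

### D. Proof of Theorem 1

Steps 1 and 5 give $z_{t-1}-z_t=\eta_t(\hat g_t+\mu(x_t-\bar x))$, where $\hat g_t$ has conditional mean $\sum_{i\notin D}d_i\bar u_{i,t}$. Sum the identity

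$$2\langle z_{t-1}-z_t,x_t-x^*\rangle=\|z_{t-1}-x^*\|^2-\|z_t-x^*\|^2+\|z_t-x_t\|^2-\|z_{t-1}-x_t\|^2$$

over $t$, and substitute $\mu(x_t-\bar x)=\mu(x_t-x^*)-\sum_id_iu_i^*$. The ignored clients contribute at most $\mu X/4+Ha(D)^2/\mu$ in absolute value. By Lemmas 2 and 3, the terms $\Omega_i$ cancel, leaving

$$\big(\tfrac34\mu-8\rho\big)X\le\tfrac12\|\bar x-x^*\|^2+\mathcal O(H^2\mathcal E_D).$$

The coefficient of $X$ is at least $1/H$. Jensen's inequality therefore gives

$$\mathbb E\|\bar x^+-x^*\|^2\le\tfrac12\|\bar x-x^*\|^2+\mathcal O(H^2\mathcal E_D).$$

The function $f_\mu(y)=\min_x\{f(x)+\frac\mu2\|x-y\|^2\}$ lies between $\inf f$ and $f$. Testing its minimum at $x^*$ gives

$$\mathbb Ef_\mu(\bar x^+)\le f_\mu(\bar x)-\tfrac\mu4\|\bar x-x^*\|^2+\mathcal O(\mathcal E_D/\mu).$$

Adding the subgradient inequalities at $x^*$ and $\operatorname{prox}(\bar x)$ yields $\rho\|\operatorname{prox}(\bar x)-x^*\|\le(\mu-2\rho)\|\bar x-x^*\|$. Thus $\mathcal S(\bar x)\le2\mu\|\bar x-x^*\|$.

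For $K\le T$, summing over $\lfloor T/K\rfloor\ge T/(2K)$ stages proves (4). For $K>T$, use $\mathcal S(x_0)^2\le4\rho\Gamma$. □

## Appendix B
## Proof of Theorem 2

The construction uses alternating chains as in [11], [23], the maximum function of [24], and the random embedding and radial contraction of [25]. Sequentially activated blocks were used for weakly convex lower bounds in [13].

### A. Lemma 4 & Proof

A *design* is a finite list of *chains* $c$. Each has a client set $S_c$, a number $\nu_c\ge1$, and weights $b_{ic}\ge0$ that vanish for $i\notin S_c$. We require $\sum_cb_{ic}^2\le a_i^2$ for every $i$. Put

$$b_c=\sum_ib_{ic},\qquad W^2=\sum_cb_c^2\varphi_I(\nu_c)>0,\qquad \pi_c=b_c^2\varphi_I(\nu_c)/W^2.$$

The *load* of a round is the sum of $\pi_c/\nu_c$ over the chains whose set $S_c$ contains a participant.

**Lemma 4.** *Assume (8) and fix a design. Suppose that, on every instance, an algorithm has expected total load at most $Q$ and expected number of rounds at most $T<\infty$. Then its error is $\gtrsim\min\{W^2,\rho\Gamma/(1+Q)\}$, even with exact values and subgradients.*

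*Proof.* **Step 1: Two sides.** Split the clients into three parts of weight at most $\bar G/2$: a maximal such prefix, the next client, and the rest. Since $W$ is a norm of $(b_c)$, restricting the design to one of these parts, called $A$, retains at least $W/3$. Loads grow by a factor of at most nine.

We may therefore assume that $S_c\subseteq A$ and $b_c>0$ for all $c$. The complement $B$ of $A$ satisfies

$$a(B)\ge a(A)\ge\Big(\sum_cb_c^2\Big)^{1/2}\tag{21}$$

by Minkowski's inequality.

**Step 2: The unscaled losses.** Let $J=\lceil8Q\rceil+2$. Call $c$ a *relay chain* if $\nu_c\le I$, and give it length $l_c=\lceil32\nu_c\rceil$. Otherwise call it a *maximum chain*, with length $l_c=\lceil32I\nu_c\rceil$. Put $\sigma=1/(4\max_cl_c)$.

A point $Y$ has coordinates $z_j$ and $\xi_{jck}$ for $1\le j\le J$ and $1\le k\le l_c$. We call $j$ the block index and write $\xi_{jc0}=z_j$. We use the Euclidean structure

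$$\|Y\|^2=\sum_c\pi_c\|Y\|_c^2,\qquad \|Y\|_c^2=\sum_j\Big(z_j^2+\frac1{l_c}\sum_{k=1}^{l_c}\xi_{jck}^2\Big).$$

In block $j$, the links of a chain are defined as follows.

- In a relay chain, link $k$ is $(\xi_{jc,k-1}-\xi_{jck}-\sigma)_+$. Let $h_{jc}^A$ and $h_{jc}^B$ be the sums of the odd and even links, respectively.
- In a maximum chain, link $k$ is $(z_j-\xi_{jck}-k\sigma)_+$. Let $h_{jc}^A$ be the largest link, and let $h_{jc}^B=0$.

Let $H_c^A=(\sum_j(h_{jc}^A)^2)^{1/2}$, define $H_c^B$ likewise, and put $H_c=H_c^A+H_c^B$. These functions are convex and nonnegative, and they vanish at the origin.

Fix a smooth nondecreasing $\phi$ that equals $0$ on $(-\infty,\frac14]$ and $1$ on $[\frac34,\infty)$. Let $r_0=1$ and

$$r_j=\sum_c\frac{\pi_c}{l_c}\sum_{k=1}^{l_c}\phi(\xi_{jck}),\qquad \Psi=\sum_{j=1}^J\max\{-z_j,\,1-4r_{j-1}\}.$$

The function $\Psi$ is $\mathcal O(1)$-weakly convex, $\mathcal O(\sqrt J)$-Lipschitz, and nonincreasing in every coordinate. Define

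$$g_i=\Psi+\frac1{d_i}\sum_c\pi_c\Big(\frac{b_{ic}}{b_c}H_c^A+\frac{a_i\mathbf 1[i\in B]}{a(B)}H_c^B\Big).$$

Then $g=\sum_id_ig_i=\Psi+\sum_c\pi_cH_c$, and $g(0)-\inf g\le4J$.

In $\|\cdot\|_c$, both $H_c^A$ and $H_c^B$ have Lipschitz constant at most $2l_c$ for a relay chain, and at most $2\sqrt{l_c}$ for a maximum chain. In either case this is $\mathcal O(\varphi_I(\nu_c)^{-1/2})$. By Cauchy–Schwarz, a sum of such functions with coefficients $\pi_ct_c$ has Lipschitz constant $\lesssim(\sum_ct_c^2b_c^2)^{1/2}/W$.

The design constraint and (21) now show that $g_i$ is $\Lambda_i$-Lipschitz, where $\Lambda_i=C(\sqrt J+G_i/W)$ for a universal $C\ge1$.

**Step 3: Large subgradients.** We claim that every $\zeta\in\partial g(Y)$ satisfies

$$\|\zeta\|\ge2^{-1/2}\ \text{ if }z_J<1,\qquad\text{and}\qquad \langle\zeta,Y\rangle\ge-\mathcal O(J)\ \text{ always}.\tag{22}$$

We use the fact that $\langle\zeta,e\rangle$ is at most the directional derivative of $g$ along $e$. Let $\pi$ be the sum of $\pi_c$ over chains with $H_c>0$.

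Suppose that $\pi\ge\frac12$. In such a relay chain, raise $\xi_{jck}$ by the sum of the first $k$ links of block $j$. In such a maximum chain, raise it by $h_{jc}^A$. This makes $H_c$ zero, and each increment lies in $[0,h_{jc}^A+h_{jc}^B]$.

Divide the increments of chain $c$ by $H_c$. The resulting direction has norm at most $\sqrt\pi$. By convexity of $H_c$ and monotonicity of $\Psi$, the derivative of $g$ along it is at most $-\pi$. Hence $\|\zeta\|\ge\sqrt\pi$.

Suppose instead that $\pi<\frac12$, and let $j$ be the first index with $z_j<1$. If $j>1$, every chain with $H_c=0$ has $\xi_{j-1,c,k}\ge z_{j-1}-\frac14\ge\frac34$. Thus $r_{j-1}\ge\frac12$, which also holds for $j=1$. The $j$th term of $\Psi$ therefore equals $-z_j$ locally.

Raising all coordinates of block $j$ at unit rate leaves every $H_c$ unchanged and decreases $\Psi$ at rate at least one. This direction has norm $\sqrt2$, which proves the first claim.

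For the second claim, differentiate along $-Y$. Each $H_c$ has nonpositive derivative by convexity. Each term of $\Psi$ has derivative at most a constant, because $t\phi'(t)$ is bounded and $-z_j$ can be active only if $z_j\le3$.

**Step 4: Embedding and scaling.** Let $U$ be a uniformly random linear isometry of this space into $\mathbb R^m$. Put

$$\psi(x)=\frac{x}{\sqrt{1+\|x\|^2/R_0^2}},\qquad \tilde g_i(x)=g_i(U^*\psi(x))+2\Lambda_i(\|x\|-R_0)_+.$$

The Jacobian of $\psi$ is

$$\mathsf J(x)=\frac{\mathrm{Id}-\psi(x)\psi(x)^\top/R_0^2}{\sqrt{1+\|x\|^2/R_0^2}}.$$

It has norm at most one and is $\mathcal O(1/R_0)$-Lipschitz. Composition with $\psi$ thus adds only $\mathcal O(\Lambda_i/R_0)$ to the weak convexity constant. For large $R_0$, independent of $m$, each $\tilde g_i$ is $3\Lambda_i$-Lipschitz and $C_1$-weakly convex, with a universal $C_1\ge1$.

By the coordinates of $x$ we mean those of $U^*\psi(x)$. If $z_J(x)<1$, every subgradient of $\sum_id_i\tilde g_i$ at $x$ has norm at least $\frac15$. There are three cases.

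- For $\|x\|>R_0$, the radial term exceeds the remaining part in norm by at least $\sum_id_i\Lambda_i\ge1$.
- For $\|x\|<R_0$, the chain rule, $\mathsf J\succeq2^{-3/2}\mathrm{Id}$ and (22) give $\|\mathsf JU\zeta\|\ge\frac14$.
- For $\|x\|=R_0$, the subgradient is $\mathsf JU\zeta$ plus a nonnegative multiple of $x$. Here $\mathsf Jx=\psi(x)/2$, so (22) gives $\langle\mathsf JU\zeta,x/R_0\rangle\ge-\frac1{10}$ for large $R_0$. The squared norm is then at least $\frac1{16}-\frac1{100}$.

Set $x_0=0$ and

$$F_i(x)=\frac{C_1\varepsilon^2}\rho\,\tilde g_i\Big(\frac{\rho x}{C_1\varepsilon}\Big),\qquad \varepsilon^2=c_0\min\Big\{W^2,\frac{\rho\Gamma}J\Big\}.$$

The oracle returns the value and the subgradient of least norm. These losses are $\rho$-weakly convex. For a small universal $c_0$, the gap is at most $\Gamma$, and (8) gives $3\varepsilon\Lambda_i\le G_i$. Hence Assumptions 1–3 hold.

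We work in the rescaled variable from now on. If $z_J(x)<\frac12$, then the proximal point of $x$ either is at distance at least $\frac12$ or has $z_J<1$. In both cases,

$$\mathcal S\ge\varepsilon/5.\tag{23}$$

**Step 5: Information.** We define a modified run in which coordinates are gradually *exposed*. While block $j$ is current, the exposed coordinates are those of the earlier blocks, $z_j$, and the first $k_c$ coordinates of each chain in block $j$. Initially $j=1$ and all $k_c=0$.

Clients in $S_c$ *hold* the links in $h_{jc}^A$, and clients in $B$ hold the links in $h_{jc}^B$. The modified run follows these rules.

- Each participant starts a round with the common exposed set.
- Each of its queries exposes, for that participant, the next coordinate of every chain whose next link it holds.
- The query is answered using the loss in which all coordinates that remain hidden are replaced by zero.
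- At the end of the round, the exposed sets are united. If the *mass* $\sum_c\pi_ck_c/l_c$ has reached $\frac1{16}$, the whole block is exposed and the next block, if any, becomes current.

No client holds consecutive links of a relay chain. One round therefore advances a relay chain by at most one coordinate and a maximum chain by at most $I$. The mass grows by at most $\frac1{32}$ per round, so it stays below $\frac18$.

If $t_c$ rounds of the current block have met $S_c$, then $k_c\le2t_c$ for a relay chain and $k_c\le It_c$ for a maximum chain. In both cases $k_c/l_c\le t_c/(16\nu_c)$. Consequently, completing a block requires load at least one.

Call a query or output *good* if all coordinates hidden just before it have absolute value less than $\sigma/2$. On this open set, the following facts hold.

- We have $r_j\le\frac18$ and $r_{j'}=0$ for $j'>j$. Hence $\Psi$ depends on no hidden coordinate.
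- All links of later blocks vanish.
- In the current block, links beyond $k_c+1$ vanish in a relay chain. In a maximum chain, they do not exceed link $k_c+1$.

Thus the modified and true losses agree near a good query, and they give the same answer.

Condition on the seed, and fix a query position and a coordinate set $E$. In the modified run, both the event that the exposed set is $E$ and the query on that event are determined by the columns of $U$ indexed by $E$. Given these columns, each other normalized column is uniform on the sphere of their orthogonal complement.

Since $\|\psi\|\le R_0$, the probability that this query is not good tends to zero as $m\to\infty$, uniformly over algorithms. The same argument applies to the output. For large $m$, a union bound shows that all queries and any output within $8T$ rounds are good with probability at least $\frac78$. On this event the two runs agree, by induction.

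By Markov's inequality, the true run has at most $8T$ rounds and load at most $8Q<J-1$ with probability at least $\frac34$. With probability at least $\frac12$, therefore, $z_J$ is still hidden at a good output, and (23) applies. Averaging over $U$ gives an instance with $\mathbb E\,\mathcal S(\hat x)^2\ge\varepsilon^2/50$. □

### B. Two Designs

Let $\mathcal U$ be a family of disjoint nonempty sets of clients.

*Design I.* Given numbers $n_u\ge1$, use one chain per set, with $S_u=u$, $\nu_u=n_u$ and $b_{iu}=a_i$ for $i\in u$. Then $W^2=\sum_ua(u)^2\varphi_I(n_u)$. Meeting $u$ adds load $\pi_u/n_u$.

*Design II.* Given $\theta_u\in(0,1]$, let $\mathbf C$ contain each $u$ independently with probability $\theta_u^2$. For each nonempty subfamily $c$, let $S_c$ be its union, let $\nu_c=1$, and set

$$b_{ic}=\sqrt{\mathbb P(\mathbf C=c)}\;a_i/\theta_u\qquad(i\in u\in c).$$

Then $\sum_cb_{ic}^2\le a_i^2$, and

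$$W^2=\mathbb E\Big(\sum_{u\in\mathbf C}\frac{a(u)}{\theta_u}\Big)^2\ge\max\Big\{\Big(\sum_ua(u)\theta_u\Big)^2,\ \sum_ua(u)^2\Big\}.\tag{24}$$

Conditioning on $u\in\mathbf C$ shows that meeting $u$ adds load at most

$$\sum_{c\ni u}\pi_c\le2\theta_u^2+2a(u)^2/W^2.\tag{25}$$

### C. Proof of Theorem 2

Fix $K$. Consider two families: the groups, with $n_u=KP_k$, and the singletons, with $n_u=KMp_i$. In each family, a round meets $u$ with probability at most $n_u/K$.

Apply Design I to the sets of one family with $n_u\ge1$. Its expected load per round is at most $1/K$.

For the sets with $n_u<1$, choose $\theta_u$ as follows. If their values $n_u$ sum to at most one, take all $\theta_u=1$. Otherwise take $\theta_u=\min\{1,a(u)/(sn_u)\}$, with $s$ chosen so that $\sum_un_u\theta_u^2=1$.

Let $Z=\sum_ua(u)\theta_u$. In the second case $Z\ge s$, because $a(u)\ge sn_u\theta_u$. In both cases,

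$$\sum_{\theta_u=1}a(u)\le Z,\qquad \sum_{\theta_u<1}\frac{a(u)^2}{n_u}\le Z^2.$$

By (24) and (25), Design II has $W^2\ge Z^2$ and expected load at most $4/K$ per round.

Let $D$ be the union of the sets with $\theta_u=1$ from both families. Then $\mathcal E_D(K)$ is at most three times the sum of the values $W^2$ of these four designs, with empty designs omitted. One of them therefore has $W^2\gtrsim\mathcal E(K)$. Lemma 4 gives error

$$\gtrsim\min\Big\{\mathcal E(K),\frac{\rho\Gamma}{1+4T/K}\Big\}.$$

Write $R=R(T)$ and choose $K=\max\{1,\lfloor TR/(2\rho\Gamma)\rfloor\}$. Since $K\ge TR/(4\rho\Gamma)$, the second entry of the minimum is at least $R/17$.

If the floor is positive, (7) gives $\mathcal E(K)\ge R/2$. Otherwise $K=1$, and Cauchy–Schwarz and (8) give, for every $D$,

$$\mathcal E_D(1)\ge a(D)^2+(\bar G-a(D))^2\ge\bar G^2/2\ge R/2.\qquad\square$$

## Appendix C
## Proofs of Theorem 3 and Corollary 3

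Checking the three ranges of (2) gives $x^2\varphi_I(\nu(x))=\nu(x)$. Hence

$$a(u)^2\varphi_I(n_u)=s^2\tau_un_u.\tag{26}$$

### A. Upper Bound

If $\Theta>\Delta/2$ or no tier is retained, return $x_0$ and use $\mathcal S(x_0)^2\le\min\{4\rho\Gamma,\bar G^2\}$.

Otherwise $\sum_k2^kK_k=\Theta$, and $2^k\le\Theta$ implies $\sum_kK_k\ge1$. Thus $K\le2\sum_kK_k$, and a stage has expected latency at most $2\Theta$.

By (10), $KP_k\ge n_{\mathcal N_k}$ and $KMp_i\ge n_{\{i\}}$. Monotonicity of $\varphi_I$ and (26) give $\mathcal E_{D_\Theta}(K)\le\mathcal E^*(\Theta)$. Run $\lfloor\Delta/(2\Theta)\rfloor$ stages and apply Theorem 1. □

### B. Lower Bound

For each $\Theta$, we construct a design with $W^2\gtrsim\mathcal E^*(\Theta)$ in which a round of duration $\delta$ has load $\lesssim\delta/\Theta$.

If $a(D_\Theta)^2\ge s^2\Theta$, use Design I with the single set $D_\Theta$ and $n_u=1$. A round that meets this set has load one and lasts at least $\Theta/2$.

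Otherwise, divide the units into four classes, according to whether they are tiers or clients and whether $n_u\ge1$. One class has $\sum_u\tau_un_u\ge\Theta/4$.

- If this class has $n_u\ge1$, use Design I. By (26), $W^2\ge s^2\Theta/4$, and meeting $u$ adds load at most $4\tau_u/\Theta$.
- If it has $n_u<1$, then $a(u)=s\sqrt{\tau_u}\,n_u$. Use Design II with $\theta_u^2=\tau_u/\Theta$. By (24) and (25), $W^2\ge s^2\Theta/16$, and meeting $u$ adds load at most $34\tau_u/\Theta$.

In a round of duration $\delta$, the prices of the tiers that are met sum to at most $4\delta$, by a geometric series. The prices of the participating clients sum to at most $2\delta$. This proves the required load bound for every adaptive rule.

The expected total load is therefore $\lesssim\Delta/\Theta$, and the expected number of rounds is at most $\Delta/\min_i\delta_i$. We may assume that $R^*=R^*(\Delta)>0$. For $\Theta=\Delta R^*/(2\rho\Gamma)$, definition (11) gives $\mathcal E^*(\Theta)\ge R^*/2$. Lemma 4 now yields error $\gtrsim R^*$. □

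### C. Proof of Corollary 3

Since $\nu(x)\le x$, we have $s\lesssim\sqrt{Z_1}/\Theta$. Hence there is a $\Theta_0$, independent of $I$, beyond which all tiers are retained and all $n_u\ge1$. In that range,

$$\Theta\asymp(Z_2/s)^{2/3}+\frac{\sqrt{Z_1/I}}{s},\qquad\text{so}\qquad \mathcal E^*(\Theta)\asymp\frac{Z_2^2}{\Theta^2}+\frac{Z_1}{I\Theta}.$$

For $\Theta\le\Theta_0$, either $D_\Theta\ne\emptyset$, or (26) gives $\mathcal E^*(\Theta)\ge a(u)^2\varphi_\infty(\Theta_0/\tau_u)$ for every unit. Thus $\mathcal E^*$ is bounded away from zero in this range, uniformly in $I$.

For large $\Delta$, only $\Theta\ge\Theta_0$ matters in (11). Balancing $\rho\Gamma\Theta/\Delta$ against the two terms above gives (12). □

## References

[1] X. Chen, X. Zhou, H. Zhang, M. Sun, and H. V. Poor, "Client selection for wireless federated learning with data and latency heterogeneity," *IEEE Internet Things J.*, 2024, doi:10.1109/JIOT.2024.3425757.

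[2] B. McMahan *et al.*, "Communication-efficient learning of deep networks from decentralized data," in *Proc. AISTATS*, 2017.

[3] W. Chen, S. Horváth, and P. Richtárik, "Optimal client sampling for federated learning," *Trans. Mach. Learn. Res.*, 2022.

[4] B. Luo *et al.*, "Tackling system and statistical heterogeneity for federated learning with adaptive client sampling," in *Proc. INFOCOM*, 2022.

[5] S. P. Karimireddy *et al.*, "SCAFFOLD: Stochastic controlled averaging for federated learning," in *Proc. ICML*, 2020.

[6] A. Tyurin and P. Richtárik, "Optimal time complexities of parallel stochastic optimization methods under a fixed computation model," in *Proc. NeurIPS*, 2023.

[7] D. Davis and D. Drusvyatskiy, "Stochastic model-based minimization of weakly convex functions," *SIAM J. Optim.*, 2019.

[8] X.-T. Yuan and P. Li, "On convergence of FedProx: Local dissimilarity invariant bounds, non-smoothness and beyond," in *Proc. NeurIPS*, 2022.

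[9] D. Drusvyatskiy and C. Paquette, "Efficiency of minimizing compositions of convex functions and smooth maps," *Math. Program.*, 2019.

[10] Q. Deng and W. Gao, "A smooth approximation framework for weakly convex optimization," *arXiv:2512.09720*, 2025.

[11] B. Woodworth and N. Srebro, "Tight complexity bounds for optimizing composite objectives," in *Proc. NeurIPS*, 2016.

[12] K. Palenzuela, A. Dadras, A. Yurtsever, and T. Löfstedt, "Provable reduction in communication rounds for non-smooth convex federated learning," *arXiv:2503.21627*, 2025.

[13] J. Li and S. Pan, "Optimal oracle complexity for weakly convex optimization," *arXiv:2608.03246*, 2026.

[14] K. Liu, "Randomized parallel complexity of weakly convex optimization," *arXiv:2611.07675*, 2026.

[15] Z. Chai *et al.*, "TiFL: A tier-based federated learning system," in *Proc. HPDC*, 2020.

[16] D. Davis and B. Grimmer, "Proximally guided stochastic subgradient method for nonsmooth, nonconvex problems," *SIAM J. Optim.*, 2019.

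[17] A. Rakhlin and K. Sridharan, "Optimization, learning, and games with predictable sequences," in *Proc. NeurIPS*, 2013.

[18] A. Defazio, "A simple practical accelerated method for finite sums," in *Proc. NeurIPS*, 2016.

[19] A. Chambolle, M. J. Ehrhardt, P. Richtárik, and C.-B. Schönlieb, "Stochastic primal-dual hybrid gradient algorithm with arbitrary sampling and imaging applications," *SIAM J. Optim.*, 2018.

[20] G. Lan and Y. Zhou, "An optimal randomized incremental gradient method," *Math. Program.*, 2018.

[21] Z. Allen-Zhu, "Katyusha: The first direct acceleration of stochastic gradient methods," in *Proc. STOC*, 2017.

[22] F. Bach, "Duality between subgradient and conditional gradient methods," *SIAM J. Optim.*, 2015.

[23] Y. Arjevani and O. Shamir, "Communication complexity of distributed convex learning and optimization," in *Proc. NeurIPS*, 2015.

[24] A. Nemirovski, "On parallel complexity of nonsmooth convex optimization," *J. Complexity*, 1994.

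[25] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, "Lower bounds for finding stationary points I," *Math. Program.*, 2020.
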